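# Permutation-Invariant Hypergraph Diffusion in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph diffusion computes node features by minimizing a sum of node and hyperedge potentials. Wang et al. (2023) identified permutation invariance as the property that practical hyperedge potentials share, and showed that one diffusion step can be represented on the star expansion. The number of steps, however, grows with the conditioning of the problem. Almost-linear solvers that allow large hyperedges have been limited to potentials that reduce to graphs. We prove that symmetry is enough. For scalar features and **arbitrary** convex, permutation-invariant and shift-invariant hyperedge potentials, given by value oracles, a deterministic algorithm computes the diffusion to relative error $\varepsilon$ in time $m^{1+o(1)}\varepsilon^{-O(1)}$, where $m$ is the size of the star expansion. For polynomially bounded data, this bound does not depend on hyperedge sizes, degrees, spectral gaps or smoothness. The result also covers nonlinear Laplacian systems. An extension to polylogarithmic dependence on $1/\varepsilon$, to non-invariant potentials, or to arbitrary two-channel potentials would give an almost-linear solver for general sparse linear systems.

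## 1 Introduction

Hypergraph diffusion is a basic tool for learning from higher-order relations. It underlies semi-supervised learning, hypergraph PageRank and local clustering (Hein et al., 2013; Li et al., 2020; Fountoulakis et al., 2021). Its modeling power comes from the hyperedge potential, and different applications call for different potentials.

Wang et al. (2023) proposed to treat all permutation-invariant potentials together. They showed that the induced diffusion operators are equivariant and can be represented by message passing on the star expansion. Their aim was to combine this generality with efficiency on large, irregular hyperedges. Their theorem concerns a single step, which leaves a basic question open:

> Can every permutation-invariant hypergraph diffusion be *solved* at about the cost of reading its star expansion?

For quadratic diffusion on graphs, the answer is the theorem of Spielman and Teng (2004). For hypergraphs there are two kinds of results. Iterative methods handle broad classes of potentials, but pay polynomially for the number of nodes, the hyperedge size or the inverse spectral gap. Reductions to network flow avoid these costs, but apply to special potentials. The most recent is the solver of Yoshida (2026) for squared total variation.

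Replacing hyperedges by graph gadgets cannot answer the question, even approximately. Consider $g(z)=\|z-\bar z\mathbf 1\|_1^2$ on a hyperedge of even size $K$. It is at most $4$ on the indicator of one node and equals $K^2/4$ on the indicator of half the nodes. A gadget made of convex functions of differences, with hidden scalar nodes minimized out, is submodular and hence subadditive on indicators. So every such gadget distorts $g$ by a factor of at least $K/8$.

We answer the question affirmatively for all convex, shift-invariant potentials on scalar features, at relative accuracy $\varepsilon$. Symmetry compresses a hyperedge into $O(\varepsilon^{-1}\log K)$ nonnegative statistics, each computed by one star. The potential couples these stars in a way that no graph can represent. We show that a barrier method can afford to update this coupling rarely: a hyperedge is reprocessed only after it has received a number of local updates proportional to its size. Between these events, the problem is handled by a dynamic graph data structure.

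The solver applies more generally to difference constraints with monotone convex side costs (Theorem 2), which may be useful elsewhere.

## 2 Preliminaries: Hypergraphs and Invariant Potentials

Let $(\mathcal V,\mathcal E)$ be a hypergraph and let $m=|\mathcal V|+\sum_e|e|$. Node $v$ has an attribute $x_v\in[0,1]$ and a feature $h_v\in\mathbb R$. We write $X$ and $H$ for the corresponding vectors, and $H_e$ for the restriction of $H$ to $e$.

**Definition 1 (Admissible potentials).** A hyperedge potential $g:\mathbb R^K\to\mathbb R$ is *admissible* if it is convex, is invariant under permutations of its arguments, and satisfies $g(z+t\mathbf 1)=g(z)$ and $g(0)=0$. A node potential $f:\mathbb R\to\mathbb R$ is admissible if it is convex and $f\ge f(0)=0$.

Averaging over permutations shows that $g\ge0$. Each hyperedge may have its own potential.

**Example 1.** Let $p,q\ge1$, and let $\varsigma$ sort a vector in decreasing order. The following are admissible:

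- the clique potential $\sum_{u,v}(z_u-z_v)^2$;
- total variation $(\max z-\min z)^p$;
- cardinality-based Lovász potentials $\langle a,\varsigma(z)\rangle^p$, where $a$ is non-increasing with sum zero;
- deviations from the mean $\|z-\bar z\mathbf 1\|_q^p$;
- sums and maxima of admissible potentials, and convex nondecreasing functions of them that vanish at zero.

**Definition 2 (Hypergraph diffusion).** For $\varepsilon\ge0$ put
$$F_\varepsilon(H)=\sum_{v}f_v\big((1+\varepsilon)(h_v-x_v)\big)+\sum_e g_e\big((1+\varepsilon)H_e\big),\qquad F=F_0 .$$
Given sources $b\in\mathbb R^{\mathcal V}$, the diffusion problem is to minimize $F(H)-\langle b,H\rangle$.

The case $b=0$ is the usual learning objective. The case $f_v=0$ is a nonlinear Laplacian system.

**Conventions.** All potentials are at most $U$ when their arguments have entries in $[-5,5]$. The numbers $U$, $\|b\|_\infty$, $1/\varepsilon$ and $1/\eta$ are at most $m^{O(1)}$, where $\eta$ is an additive tolerance, and $\varepsilon\le1/4$. We count arithmetic operations and charge $|e|$ for one evaluation of $g_e$. An evaluation cost of $|e|^{1+o(1)}$, as for sorting, gives the same bounds.

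## 3 Solving Invariant Diffusion on Star Expansions

**Theorem 1.** *For admissible potentials, a deterministic algorithm with running time $m^{1+o(1)}\varepsilon^{-O(1)}$ returns $H\in[0,1]^{\mathcal V}$ such that, for every $H'\in[0,1]^{\mathcal V}$,*
$$F(H)-\langle b,H\rangle\le F_\varepsilon(H')-\langle b,H'\rangle+\varepsilon\big(F(H)+|\langle b,H\rangle|\big)+\eta. \tag{1}$$

The dilation in $F_\varepsilon$ lets the theorem hold without any growth condition. In Sec. 3.1 we compress the hyperedges, and in Sec. 3.2 we solve the compressed problem. Sec. 3.3 converts (1) into the usual error guarantees and discusses its limits. Sec. 3.4 compares with earlier work. Proofs are in Appendix A.

### 3.1 Low-Dimensional Structure of Invariant Potentials

For $z\in\mathbb R^K$ and $0\le k\le K$, let
$$S_k(z)=\frac1K\Big(\sum_{i\le k}\varsigma(z)_i-k\bar z\Big).$$
For $1\le k<K$, this statistic is computed by a star with center $\theta$:
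$$S_k(z)=\min_\theta\frac1K\sum_{v}\Big[\big(1-\tfrac kK\big)(z_v-\theta)_++\tfrac kK(\theta-z_v)_+\Big]. \tag{2}$$
Indeed, the sum equals $\sum_v(z_v-\theta)_++k\theta-k\bar z$, which is minimized at $\theta=\varsigma(z)_k$.

Let $\mathcal K$ consist of the integers $k=\lceil(1+\varepsilon)^i\rceil\le K/2$, for $i\ge0$, and their reflections $K-k$. Then $|\mathcal K|=O(\varepsilon^{-1}\log K)$. Write $S=(S_k)_{k\in\mathcal K}$.

**Proposition 1.** *For every admissible $g$ there is a convex, coordinatewise nondecreasing, $UK^2$-Lipschitz function $G:\mathbb R^{\mathcal K}\to\mathbb R$ with $G(0)=0$ and*
$$g(z)\le G(S(z))\le g\big((1+\varepsilon)^2z\big)\qquad\text{for all }z\in[0,2]^K .$$
*It can be evaluated to accuracy $\xi$ in time $K\cdot\mathrm{poly}(|\mathcal K|,\log(m/\xi))$.*

By (2), each $S_k$ is the least value of a weighted average of slacks of difference constraints. This leads to the following class of problems.

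**Definition 3 (Grouped difference program).** The input is a connected directed multigraph with $M$ arcs. For a vector $y$ of vertex *heights*, an arc $a=(u,v)$ has slack $\sigma_a(y)=y_v-y_u+\beta_a$. The feasible set is $\mathcal P=\{y:\sigma(y)\ge0\}$. All slacks are at most $2$ on $\mathcal P$, and we are given a point $y^\circ$ whose slacks are all at least $1/2$.

Some arcs are partitioned into *groups*. Group $j$ has $m_j$ arcs and is partitioned into $r_j\le r$ *rows*. Each row computes an average $\sum_a w_a\sigma_a$ over its arcs, with positive weights of sum one. These averages form the vector $s_j(y)$. The objective is
$$Q(y)=\langle c,y\rangle+\Gamma(y),\q\Gamma(y)=\sum_jG_j(s_j(y)),\qquad\sum_vc_v=0 .$$
Each $G_j:[0,4]^{r_j}\to\mathbb R$ is convex, nondecreasing and $L$-Lipschitz, with $G_j(0)=0$. It can be evaluated to accuracy $\xi$ in time $m_j\,\mathrm{poly}(r,\log(M/\xi))$. The data $L,c,\beta$ are polynomially bounded.

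### 3.2 Building a Lazy Solver

**Theorem 2.** *Let $1/\varepsilon,1/\eta\le M^{O(1)}$. In deterministic time $M^{1+o(1)}\varepsilon^{-3}\mathrm{poly}(r)$ one can find $y\in\mathcal P$ such that, for every $y'\in\mathcal P$,*
$$Q(y)\le\langle c,y'\rangle+\sum_jG_j\big((1+\varepsilon)s_j(y')\big)+\varepsilon\big(\Gamma(y)+|\langle c,y\rangle|\big)+\eta .$$

We use two external algorithms. The first minimizes a Lipschitz convex function over a box or simplex, using an approximate value oracle. Its time is polynomial in the dimension and in the logarithms of the Lipschitz constant and inverse accuracy (Grötschel et al., 1988). The second is a dynamic min-ratio cut data structure, stated here after rescaling its capacities by a threshold $\xi$.

**Proposition 2 (van den Brand et al., 2024).** *Consider a graph with $O(M)$ edges, positive edge weights $\bar\ell$, vertex heights $y$, a vertex vector $d$ with sum zero, and $\xi>0$. Suppose that $\bar\ell$, $\xi$ and their inverses are polynomially bounded. There is a deterministic data structure with preprocessing time $M^{1+o(1)}$ and a parameter $1\le\alpha=M^{o(1)}$, with the following properties.*

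1. *It supports edge insertions and deletions, transfers of $d$ between two vertices, and height queries, in amortized time $M^{o(1)}$.*
2. *It maintains an implicit vertex set $C$, the number $d(C)$, and a number $\kappa\ge\bar\ell(\partial C)$, such that*
$$\frac{d(C)}{\kappa}\le\frac1\alpha\min_\Delta\frac{\langle d,\Delta\rangle}{\sum_{a=(u,v)}\bar\ell_a|\Delta_v-\Delta_u|}.$$
3. *A* toggle *adds $(\xi/\kappa)\mathbf 1_C$ to $y$ and reports a set of edges. This set contains every edge $a$ whose height difference has changed by at least $\xi/\bar\ell_a$ since it was inserted or last reported. The amortized time and number of reports per toggle are $M^{o(1)}$.*

**The smoothed objective.** For parameters $\mu,\tau>0$, put $B(\sigma)=\log(2/\sigma)+\tau/\sigma$ and $\nu_j=\mu m_j$. Extend $G_j$ by $+\infty$ outside its cube, and define
$$\Psi_j(s)=\min_{t>0}\Big[G_j(s+t)+\nu_j\sum_k(t_k-\log t_k)\Big], \tag{3}$$
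$$P(y)=\langle c,y\rangle+\mu\sum_aB(\sigma_a(y))+\sum_j\Psi_j(s_j(y)).$$
If $t$ attains (3), let $\Lambda_{j,k}(s)=\nu_j/t_k$. For an arc $a$ in row $k$ of group $j$, define its *force* and its *weight* by
$$\gamma_a=\mu B'(\sigma_a)+w_a(\Lambda_{j,k}-\nu_j),\qquad\ell_a=\mu|B'(\sigma_a)|+\varepsilon w_a\Lambda_{j,k}. \tag{4}$$
For an ungrouped arc, omit the terms containing $w_a$. Lemma 3 will show that $\nabla P=c+\sum_{a=(u,v)}\gamma_a(\mathbf 1_v-\mathbf 1_u)$.

Thus each force depends on one local quantity and on a short summary $\Lambda_j$ of its hyperedge, as the messages of Wang et al. (2023) do. The algorithm updates these two inputs at different rates.

**Stored values.** The algorithm stores approximations $\bar\sigma_a$ and $\bar\Lambda_j$. Substituting them in (4) gives $\bar\gamma_a$ and $\bar\ell_a$. The data structure holds the weights $\bar\ell$ and the vector $d=c+\sum_a\bar\gamma_a(\mathbf 1_v-\mathbf 1_u)$. Set $\delta=\varepsilon^2/(100\alpha)$ and $\xi=\delta\mu$.

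- To *refresh an arc*, set $\bar\sigma_a=\sigma_a(y)$, update $d$, and replace the edge by a new copy with its new weight.
- To *refresh a group*, compute $\bar\Lambda_j$ with $|\bar\Lambda_j-\Lambda_j(s_j(y))|\le\delta\bar\Lambda_j$ coordinatewise. Then refresh all its arcs and reset its counter to zero.

> **Algorithm 1: one phase, from $y_0\in\mathcal P$ at scale $D\ge\eta$**
>
> **Initialization.** Set $\mu=\varepsilon D/(C_0Mr\log(1/\tau))$ and $y=(1-2\tau)y_0+2\tau y^\circ$. Refresh everything.
>
> **Repeat** at most $\lceil16\alpha D/(\delta\mu)\rceil$ times:
> 1. If $d(C)/\kappa>-1/(4\alpha)$, stop.
> 2. Toggle.
> 3. Refresh each reported arc, and add one to the counter of its group.
> 4. Refresh each group $j$ whose counter is at least $m_j$.

Here $C_0$ is a large constant and $\tau$ is inverse-polynomially small. We run $O(\log M)$ phases.

**Why rare updates suffice.** A group refresh touches $m_j$ arcs. We therefore give its barrier $m_j$ times the usual weight, so that $\Lambda_j$ tolerates $m_j$ times as much movement. Since $\sum_jm_j\le M$, this adds little total error.

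The term $\varepsilon w_a\Lambda_{j,k}$ in (4) makes the data structure detect all movement relevant to $\Lambda_j$. This term also weakens the stopping test. Because slacks are nonnegative, the loss amounts to multiplying the statistics by $1\pm\varepsilon$.

### 3.3 Consequences and Limits

**Corollary 1.** *Each of the following can be computed in deterministic time $m^{1+o(1)}\varepsilon^{-O(1)}$.*

**(a) Diffused features.** *Let $f_v(z)=\omega_vz^2$ with $\omega_v>0$, and let $H^*$ minimize $F$. For arbitrary admissible $g_e$, we obtain $H$ with*
$$\|H-H^*\|_\omega\le\varepsilon\|X-\bar x\mathbf 1\|_\omega+\eta .$$
*Here $\|z\|_\omega^2=\sum_v\omega_vz_v^2$, and $\bar x$ is the $\omega$-weighted mean.*

**(b) Minimum energy.** *Suppose every potential $\varphi$ satisfies $\varphi(tz)\le t^p\varphi(z)$ for $t\ge1$, with $p$ fixed. We obtain $H$ with $F(H)\le(1+\varepsilon)\min F+\eta$.*

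**(c) Laplacian systems.** *Suppose $f_v=0$ and every $g_e$ is positively homogeneous of degree two. Suppose $\Phi=F-\langle b,\cdot\rangle$ attains its global minimum $\Phi^*$ in $[0,1]^{\mathcal V}$. We obtain $H$ with $\Phi(H)\le\Phi^*+\varepsilon|\Phi^*|+\eta$.*

In (c), any polynomial bound on the range of a minimizer can be scaled to $[0,1]$. Part (a) evaluates an implicit diffusion layer for any convex invariant potential, including a learned one. It remains almost linear when the node terms are polynomially weak, which is the regime in which information must cross the whole hypergraph.

The polynomial dependence on $1/\varepsilon$ has the following explanation.

**Proposition 3.** *Let $A$ be an integer matrix with polynomially bounded entries. Suppose we are given $A^\top Ax$ for some $x$ of polynomially bounded norm. Finding $\hat x$ with inverse-polynomially small $\|A(\hat x-x)\|$ reduces, in nearly linear time, to Corollary 1(c) with inverse-polynomial $\varepsilon$ and squared Lovász potentials.*

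Two other extensions meet the same obstacle. Without permutation invariance, the potentials $\langle a,H_e\rangle^2$ express arbitrary least-squares problems. With two feature channels, the invariant edge potentials $\langle a_e,h_u-h_v\rangle^2$ express two-commodity Laplacians, which are complete for general linear systems (Kyng and Zhang, 2017). Both classes are quadratic, so iterative refinement turns constant relative accuracy into high accuracy. Any of the three extensions would therefore solve general sparse, polynomially conditioned linear systems in almost-linear time.

### 3.4 Related Works: Previous Solvers for Hypergraph Diffusion

**General classes of potentials.** Li et al. (2020) minimize sums of squared Lovász extensions with a number of iterations polynomial in the size and conditioning of the instance. Fujii et al. (2021) solve submodular Laplacian systems in polynomial time. Ameranis et al. (2023) treat squared norm potentials in time inversely proportional to the spectral gap. These works also allow potentials without symmetry. For invariant potentials, Corollary 1 removes their extra polynomial factors.

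**Reductions to flow.** Veldt et al. (2021) approximate cardinality-based cuts, the case $p=1$ of the Lovász potentials in Example 1, by sparse graph gadgets. Axiotis et al. (2021) handle sums of Lovász extensions with an overhead polynomial in the hyperedge size. Yoshida (2026) obtains almost-linear time for squared total variation. His solver reaches high accuracy, so it is stronger than ours for that potential. To our knowledge, no almost-linear bound independent of both hyperedge size and spectral gap was known for squared cardinality-based potentials, even at constant $\varepsilon$.

**Techniques.** Formula (2) is classical (Rockafellar and Uryasev, 2000). Geometric grids of top-$k$ sums are used for symmetric norms by Chakrabarty and Swamy (2019) and for hypergraph cuts by Veldt et al. (2021). Proposition 1 adapts that idea. Barrier methods with many small $\ell_1$ steps are due to Chen et al. (2022), and we follow the dual version of van den Brand et al. (2024). Lazy updates are standard in positive linear programming (Young, 2014). Chen, Graur and Sidford (2025) handle the coupling between commodities in flow problems by a different method. Our new ingredient is the size-weighted smoothing (3), combined with the weights (4), which lets a dynamic graph solver carry arbitrary monotone couplings between many arcs.

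## 4 Conclusion

Permutation invariance makes hypergraph diffusion both representable on the star expansion and solvable at almost the cost of that expansion. Our result holds for every convex, shift-invariant potential on scalar features, including potentials that no graph gadget approximates. It is a complexity result: the data structure it uses is not yet practical, and we have not optimized the exponent of $1/\varepsilon$. Rotation-invariant potentials on vector features avoid the obstruction in Sec. 3.3 and remain open.

## A Deferred Proofs

### A.1 Proof of Proposition 1

Let $\mathbf 1_{[k]}$ be the indicator of the first $k$ coordinates. We use three facts.

**(S1)** The sequence $k\mapsto S_k(z)$ is concave and vanishes at $0$ and $K$. Each $S_k$ is shift-invariant, positively homogeneous, and additive on non-increasing vectors. For $1\le k,l<K$,
$$S_k(\mathbf 1_{[l]})=\min(k,l)\,(K-\max(k,l))/K^2\ge K^{-2}.$$

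**(S2)** If $S_k(z)\le S_k(z')$ for all $k$, then $g(z)\le g(z')$. Indeed, after centering, $z$ is majorized by $z'$. It is therefore a convex combination of permutations of $z'$ (Marshall et al., 2011).

**(S3)** For each $1\le l<K$ there is $k\in\mathcal K$ such that $S_l\le(1+\varepsilon)S_k$ and $S_k\le(1+\varepsilon)S_l$ on all vectors. If $l\le K/2$, choose $k\le l\le(1+\varepsilon)k$. Concavity gives $S_l\le\frac lkS_k$ and $S_k\le\frac{K-k}{K-l}S_l$, and both ratios are at most $1+\varepsilon$. The case $l>K/2$ is symmetric.

For $w\in\mathbb R_+^{\mathcal K}$ with $\sum_kw_k\le2$, put
$$u(w)=\sum_kw_k\mathbf 1_{[k]},\qquad\vartheta(w,s)=K^2\max_{k\in\mathcal K}\big(s_k-S_k(u(w))\big)_+ .$$
Define
$$G(s)=\min_w\Big[g\big((1+\varepsilon)^2u(w)\big)+U\vartheta(w,s)\Big].$$
By (S1), $S_k(u(w))$ is linear in $w$, so the bracket is jointly convex. Hence $G$ is convex. It is also nondecreasing and $UK^2$-Lipschitz, with $G(0)=0$. Evaluating it is a Lipschitz convex minimization in dimension $|\mathcal K|$, which gives the time bound.

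*Upper bound.* Sort $z$ and average it over the blocks cut out by $\mathcal K$. Up to a constant, the result is $u(w)$ for a feasible $w$. It has the same statistics as $z$ on $\mathcal K$, so $\vartheta=0$. It is also an average of permutations of $z$. Thus $G(S(z))\le g((1+\varepsilon)^2z)$.

*Lower bound.* Fix $w$ and let $\vartheta=\vartheta(w,S(z))$. If $\vartheta\ge1$, the bracket is at least $U\ge g(z)$. Otherwise, $u'=u(w)+\vartheta\mathbf 1_{[1]}$ satisfies $S(u')\ge S(z)$ by (S1). By (S3), $S_l(z)\le(1+\varepsilon)^2S_l(u')$ for all $l$. Now (S2) and convexity give
$$g(z)\le g\big((1+\varepsilon)^2u'\big)\le(1-\vartheta)\,g\big((1+\varepsilon)^2u(w)\big)+\vartheta U,$$
because $(1+\varepsilon)^2(u(w)+\mathbf 1_{[1]})\in[0,5]^K$. The right side is at most the bracket. ∎

### A.2 Proof of Theorem 2

We first study one group and omit its index.

**Lemma 3 (Smoothing and stability).** *For $s\in(0,3)^{r_j}$, the minimizer in (3) is unique and lies in $[\nu/(\nu+L),1]^{r_j}$. The function $\Psi$ is convex and differentiable there, with*
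$$\lambda:=\nabla\Psi(s)=\Lambda(s)-\nu\mathbf 1\in\partial G(s+t).$$
*If $s'$ lies in the same cube and $\sum_k\Lambda_k(s)|s'_k-s_k|\le\rho\nu$ with $\rho\le1/2$, then*
$$|\Lambda_k(s')-\Lambda_k(s)|\le2\rho\,\Lambda_k(s)\quad\text{for every }k.$$

*Proof.* The objective in (3) is strictly convex, blows up as $t_k\to0$, and increases in $t_k$ for $t_k>1$. So the minimizer is unique, satisfies $t\le\mathbf 1$, and makes $s+t$ interior to the domain of $G$. Optimality gives $(\nu/t_k-\nu)_k\in\partial G(s+t)$. Subgradients have entries in $[0,L]$, which gives the lower bound on $t$.

As a partial minimum of a convex function, $\Psi$ is convex. Holding $s+t$ fixed while varying $s$ gives a smooth upper bound on $\Psi$. This bound is tight at $s$ and has gradient $\Lambda-\nu\mathbf 1$ there. Hence $\Psi$ is differentiable with that gradient.

Use primes for the quantities at $s'$. Let $x_k=\Lambda'_k/\Lambda_k$ and $E=\max_k|x_k-1|$. Monotonicity of $\partial G$ gives $\langle\Lambda'-\Lambda,\ s'+t'-s-t\rangle\ge0$. Therefore
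$$\frac{\nu E^2}{1+E}\le\nu\sum_k\frac{(x_k-1)^2}{x_k}=\langle\Lambda'-\Lambda,t-t'\rangle\le\langle\Lambda'-\Lambda,s'-s\rangle\le E\rho\nu .$$
It follows that $E\le\rho/(1-\rho)\le2\rho$. ∎

On the box in Lemma 3, the objective in (3) is $\nu$-strongly convex. In every phase, $\nu$ and $1/\nu$ are polynomially bounded. Minimizing to inverse-polynomial accuracy therefore determines $\Lambda$ to relative accuracy $\delta$. So a group refresh costs $m_j\,\mathrm{poly}(r,\log M)$ time and $O(m_j)$ data structure operations.

**Choice of $\tau$.** Write $y^\tau=(1-2\tau)y+2\tau y^\circ$. Its slacks are at least $\tau$ for every $y\in\mathcal P$. Put
$$R(y)=\langle c,y\rangle+\sum_jG_j\big((1+2\varepsilon)s_j(y)\big).$$
Choose $\tau=M^{-O(1)}$ small enough that the following hold on $\mathcal P$:

- replacing $y$ by $y^\tau$ changes each of $Q$ and $R$ by at most $\eta/8$;
- $\sum_j[G_j(s_j+\tau\mathbf 1)-G_j(s_j)]\le\eta/8$.

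We always have $P\ge Q$. Taking $t=\tau\mathbf 1$ in (3) and using $\sum_j\nu_j\le\mu M$, we get, for large $C_0$,
$$P(y_0^\tau)\le Q(y_0)+\eta/4+O\big(\mu Mr\log(1/\tau)\big)\le Q(y_0)+D/2. \tag{5}$$

**Lemma 4 (Accuracy of stored values).** *At the start of each iteration, and along the whole segment traversed by its toggle, all slacks are positive and*
$$|\gamma_a-\bar\gamma_a|\le\frac{\bar\ell_a}{8\alpha},\qquad|\ell_a-\bar\ell_a|\le\frac{\bar\ell_a}{8\alpha}. \tag{6}$$

*Proof.* At the start of an iteration, the reporting guarantee gives $\bar\ell_a|\sigma_a-\bar\sigma_a|\le\delta\mu$. A toggle adds at most $\delta\mu$ to this quantity, since $\bar\ell(\partial C)\le\kappa$. Along the segment, therefore,
$$\bar\ell_a|\sigma_a-\bar\sigma_a|\le2\delta\mu. \tag{7}$$
Since $\bar\ell_a\ge\mu/\bar\sigma_a$, we get $|\sigma_a-\bar\sigma_a|\le2\delta\bar\sigma_a$. This proves positivity and gives
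$$|B'(\sigma_a)-B'(\bar\sigma_a)|\le5\delta|B'(\bar\sigma_a)|. \tag{8}$$

Fix a group, and let $\bar s$ be its vector of statistics at its last refresh. Split the subsequent history of each of its arcs at that arc's refreshes. The counter is below $m_j$, so there are fewer than $2m_j$ intervals in total. Inequality (7) bounds the net change over each interval. Throughout, $\bar\Lambda$ is unchanged and $\bar\ell_a\ge\varepsilon w_a\bar\Lambda_k$. Summing over the intervals gives
$$\sum_k\bar\Lambda_k|s_k-\bar s_k|\le2m_j\cdot\frac{2\delta\mu}{\varepsilon}=\frac{4\delta}{\varepsilon}\,\nu_j .$$
Since $|\Lambda(\bar s)-\bar\Lambda|\le\delta\bar\Lambda$, Lemma 3 applies with $\rho=5\delta/\varepsilon$. It yields
$$|\Lambda_k(s)-\bar\Lambda_k|\le(12\delta/\varepsilon)\,\bar\Lambda_k. \tag{9}$$
By (4), (8) and (9), both errors in (6) are at most $(12\delta/\varepsilon^2)\bar\ell_a\le\bar\ell_a/(8\alpha)$. ∎

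**Lemma 5 (One phase).** *For polynomially bounded $D\ge\eta$, Algorithm 1 takes time $M^{1+o(1)}\varepsilon^{-3}\mathrm{poly}(r)$. Its output satisfies $Q(y)\le Q(y_0)+D/2$. Moreover, either $Q(y)\le Q(y_0)-3D/2$, or*
$$\langle c,y\rangle+(1-\varepsilon/2)\Gamma(y)\le R(y')+\varepsilon D+\eta/8\qquad\text{for all }y'\in\mathcal P. \tag{10}$$

*Proof.* **Progress.** Suppose a toggle is performed. By (6), along its segment,
$$\langle\nabla P,\mathbf 1_C\rangle\le d(C)+\frac{\kappa}{8\alpha}\le-\frac{\kappa}{8\alpha}.$$
So each toggle decreases $P$ by at least $\delta\mu/(8\alpha)$. Together with $Q\le P$ and (5), this gives $Q(y)\le Q(y_0)+D/2$. If all iterations are performed, $P$ decreases by at least $2D$, which gives the first alternative.

**Running time.** The objective $Q$ is polynomially bounded on $\mathcal P$. Since $\mu\tau/\sigma_a\le P-Q$ and $P$ decreases, all slacks stay inverse-polynomially large. Together with $\Lambda_{j,k}\le\nu_j+L$, this verifies the bounds required by Proposition 2.

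There are $O(\alpha^2\varepsilon^{-3}Mr\log M)$ toggles, and at most $M^{o(1)}$ times as many reports. Each refresh of group $j$ after initialization is charged to the $m_j$ or more reports that triggered it. This proves the time bound.

**The stopping test.** Suppose the algorithm stops in step 1. Fix $y'\in\mathcal P$ with all slacks at least $\tau$, and use primes for its slacks and statistics. Proposition 2 gives
$$\langle d,y'-y\rangle\ge-\tfrac14\sum_a\bar\ell_a|\sigma'_a-\sigma_a|.$$
By (6), it follows that $\langle\nabla P(y),y'-y\rangle\ge-\frac12\sum_a\ell_a|\sigma'_a-\sigma_a|$. Expand this using (4), and apply $|\sigma'_a-\sigma_a|\le\sigma'_a+\sigma_a$ in the group terms:
$$0\le\langle c,y'-y\rangle+\mu\sum_a|B'(\sigma_a)|\Big(\sigma_a-\sigma'_a+\tfrac12|\sigma_a-\sigma'_a|\Big)+\sum_j\Big[\langle\lambda_j,s'_j-s_j\rangle+\tfrac\varepsilon2\langle\Lambda_j,s'_j+s_j\rangle\Big]. \tag{11}$$

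An arc with $\sigma_a\le\sigma'_a$ contributes a nonpositive amount to the first sum. Any other arc has $\sigma_a>\tau$ and contributes at most $\frac32\mu(1+\tau/\sigma_a)\le3\mu$.

Now consider one group. Put $\zeta=(1+\varepsilon/2)/(1-\varepsilon/2)\le1+2\varepsilon$. Since $\Lambda=\lambda+\nu\mathbf 1$ and all statistics are at most $2$, its bracket in (11) is at most
$$(1-\varepsilon/2)\langle\lambda,\zeta s'-s\rangle+2\varepsilon\nu r .$$
We have $\lambda\in\partial G(s+t)$, $\langle\lambda,t\rangle\le\nu r$ and $G(s+t)\ge G(s)$. Hence
$$\langle\lambda,\zeta s'-s\rangle\le G(\zeta s')-G(s)+\nu r .$$
Substitute these bounds in (11). Since each $G_j$ is nonnegative and nondecreasing,
$$\langle c,y\rangle+(1-\varepsilon/2)\Gamma(y)\le R(y')+5\mu Mr\le R(y')+\varepsilon D .$$
For an arbitrary $y'\in\mathcal P$, apply this to $(y')^\tau$. This proves (10). ∎

*Proof of Theorem 2.* Let $\tilde Q$ denote a computed value of $Q$ with error at most $\eta/4$. Start from $y_0=y^\circ$ and run a phase with $D=|\tilde Q(y_0)|/2+\eta$. If its output satisfies $\tilde Q(y)\le\tilde Q(y_0)-D$, repeat from $y$. Otherwise return $y$.

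A repetition replaces a positive value $q$ by at most $q/2-\eta$, and a nonpositive value $q$ by at most $3q/2-\eta$. Since $|Q|$ is polynomially bounded, there are $O(\log M)$ phases.

In the last phase, the first alternative of Lemma 5 is impossible, so (10) holds. We also have $|\tilde Q(y)-\tilde Q(y_0)|\le D$. This gives
$$D\le|Q(y)|+3\eta\le\Gamma(y)+|\langle c,y\rangle|+3\eta .$$
Substituting in (10) yields
$$Q(y)\le R(y')+\tfrac32\varepsilon\big(\Gamma(y)+|\langle c,y\rangle|\big)+\eta .$$
Running the algorithm with $\varepsilon/2$ completes the proof. ∎

### A.3 Proof of Theorem 1

Discard singleton hyperedges, whose potentials vanish. Introduce a ground vertex and measure all heights relative to it. Each inequality below is one arc.

**Nodes.** For each $v$, introduce heights $h_v$ and $q_v$ with
$$0\le h_v\le1,\qquad h_v\le q_v,\qquad x_v\le q_v\le2 .$$
Form a group with rows $s_1=q_v-x_v$ and $s_2=q_v-h_v$, and cost $f_v(s_1)+f_v(-s_2)$. This cost is at least $f_v(h_v-x_v)$, with equality at $q_v=\max(h_v,x_v)$.

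**Hyperedges.** For each $e$ of size $K$ and each $k$ in its grid, introduce heights $\theta_{e,k}$ and $q_{e,k,v}$, for $v\in e$, with
$$0\le\theta_{e,k}\le1,\qquad h_v\le q_{e,k,v},\qquad\theta_{e,k}\le q_{e,k,v}\le2 .$$
Form one group for $e$, with the cost $G_e$ of Proposition 1 and the rows
$$s_{e,k}=\frac1K\sum_{v\in e}\Big[\big(1-\tfrac kK\big)(q_{e,k,v}-\theta_{e,k})+\tfrac kK(q_{e,k,v}-h_v)\Big].$$
By (2), $s_{e,k}\ge S_k(H_e)$. Equality holds at $\theta_{e,k}=\varsigma(H_e)_k$ and $q_{e,k,v}=\max(h_v,\theta_{e,k})$.

Choose $c$ so that $\langle c,y\rangle=-\langle b,H\rangle$, using the ground entry to make its sum zero. All feasible slacks are at most $2$. Setting every $h$ and $\theta$ to $1/2$ and every $q$ to $3/2$ gives $y^\circ$. This is a grouped difference program with $r=O(\varepsilon^{-1}\log m)$ and $M=O(mr)$.

Every feasible $y$ satisfies $F(H)\le\Gamma(y)$. Conversely, lift any $H'\in[0,1]^{\mathcal V}$ to $y'$ by the equality choices above. Proposition 1 gives
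$$G_e\big((1+\varepsilon)s_e(y')\big)\le g_e\big((1+\varepsilon)^3H'_e\big),$$
and the dilated cost of node $v$ equals $f_v((1+\varepsilon)(h'_v-x_v))$.

Apply Theorem 2, move $\varepsilon\Gamma(y)$ to the left, and replace $\Gamma(y)$ by $F(H)$. Carrying out the construction with $\varepsilon/4$ proves (1), because $(1+\varepsilon/4)^3\le1+\varepsilon$ and admissible potentials are nondecreasing along rays. ∎

### A.4 Proof of Corollary 1

Clipping features to $[0,1]$ preserves their order and shrinks every gap between consecutive sorted values. By (S1) and (S2), it increases no $g_e$. It also increases no node potential. So in (a) and (b), $F$ has a minimizer $H^*\in[0,1]^{\mathcal V}$.

**(a)** Let $\varrho=\|X-\bar x\mathbf 1\|_\omega$. Comparison with $\bar x\mathbf 1$ gives $\|H^*-X\|_\omega^2\le F(H^*)\le\varrho^2$. Take $H'=\bar x\mathbf 1+(H^*-\bar x\mathbf 1)/(1+\varepsilon)$. By shift invariance,
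$$F_\varepsilon(H')=\|H^*-X-\varepsilon(X-\bar x\mathbf 1)\|_\omega^2+\sum_eg_e(H^*_e)\le F(H^*)+3\varepsilon\varrho^2 .$$
Strong convexity and (1) now give
$$\|H-H^*\|_\omega^2\le F(H)-F(H^*)\le8\varepsilon\varrho^2+2\eta .$$
Run the algorithm with parameters $\varepsilon^2/8$ and $\eta^2/2$.

**(b)** Inequality (1) gives $(1-\varepsilon)F(H)\le(1+\varepsilon)^pF(H^*)+\eta$. Rescale the parameters.

**(c)** Taking $H'=H^*/(1+\varepsilon)^2$ in (1), where $H^*$ minimizes $\Phi$, gives
$$\Phi(H)\le\Phi^*+2\varepsilon|\Phi^*|+\varepsilon\big(F(H)+|\beta|\big)+\eta,\qquad\beta:=\langle b,H\rangle .$$
It suffices to show that $F(H)+|\beta|=O(|\Phi^*|+\eta)$. Take $H'=0$ in (1). If $\beta\le0$, this gives $F(H)+|\beta|\le2\eta$. Otherwise it gives $F(H)\le3\beta+2\eta$, and then
$$\Phi^*\le\Phi(H/6)\le-\beta/12+\eta/18 .$$
Thus $\beta\le12|\Phi^*|+\eta$. Rescaling the parameters finishes the proof. ∎

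### A.5 Proof of Proposition 3

Append a column to $A$ so that every row sums to zero, and extend $x$ by a zero. The new entry of $A^\top Ax$ is minus the sum of the others. At the end, we subtract the last coordinate from any solution. Discard zero rows.

Create a feature $h_v$ for each column. For each row $a$, restricted to its support, create private features $z_a$ indexed by that support. Let $h_a$ be the restriction of $h$ to the support, and put $\omega_a=1+\|a\|^2$. Define
$$F(h,z)=\sum_a\omega_a\Big[\langle\varsigma(a),\varsigma(z_a)\rangle^2+\|z_a-h_a\|^2\Big].$$
This is a sum of admissible squared Lovász potentials, of total size $O(\mathrm{nnz}(A))$.

Let $H^\circ$ have $h=0$, and let each $z_a$ consist of consecutive integers ordered like $a$. Then $\langle a,z_a^\circ\rangle\ge1$. Near $H^\circ$ the sorting is fixed, so $F$ is quadratic there. For a sufficiently small inverse-polynomial $t>0$, define
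$$h^*=tx,\qquad z_a^*=z_a^\circ+t\big(x_a-a\langle a,x_a\rangle/\omega_a\big).$$
This point $H^*$ has the same sorting as $H^\circ$ and satisfies $\langle a,z_a^*\rangle\ge1/2$. Direct differentiation gives
$$\nabla F(H^*)=\nabla F(H^\circ)+2t\,(A^\top Ax,\,0).$$
The right side is computable from the input, and we use it as the source vector $b$. Then $H^*$ minimizes $\Phi=F-\langle b,\cdot\rangle$ and has polynomial range.

We have $\langle\varsigma(a),\varsigma(z_a)\rangle^2\ge\langle a,z_a\rangle_+^2$ everywhere, with equality near $H^*$. Writing $\Delta$ for differences from $H^*$, it follows that
$$\Phi(H)-\Phi^*\ge\sum_a\omega_a\Big[\min\big\{\langle a,\Delta z_a\rangle^2,\tfrac14\big\}+\|\Delta z_a-\Delta h_a\|^2\Big].$$
Suppose the left side is at most $\xi<1/4$. Then every minimum is attained by its first argument. By Cauchy–Schwarz, the summand for $a$ is at least $\langle a,\Delta h_a\rangle^2$. Hence $\|A(h/t-x)\|^2\le\xi/t^2$. Since $|\Phi^*|$ is polynomially bounded, inverse-polynomial $\varepsilon$ and $\eta$ suffice. ∎
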